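# A CONJECTURE OF BERRY HOLDS UP TO A CONSTANT FACTOR FOR PRIORS COMPARABLE TO BETA DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The success probabilities ρ and λ of two Bernoulli arms are independent, with prior densities proportional to

$$\rho^{r}(1-\rho)^{r'}f_R(\rho)\quad\text{(right arm)},\qquad \lambda^{l}(1-\lambda)^{l'}f_L(\lambda)\quad\text{(left arm)}.$$

Here $f_R,f_L$ are any measurable functions, not necessarily equal, with values in $[1/A,A]$, and the exponents are at least $1/A-1$. The expected number of successes in $n$ observations is to be maximized. We show that the right arm is an optimal first choice for every $n$ if $E\rho\ge E\lambda$ and $l+l'+2\ge M(r+r'+2)$, where $M$ depends only on $A$. For $n\ge2$ it is the only optimal choice, even when $E\rho$ falls slightly short of $E\lambda$. Berry conjectured that $M=1$ suffices when the arms share a base measure; we do not settle that. We also show that $E\rho\ge E\lambda$ alone suffices when ρ takes two values in $(0,1)$ and λ lies between them.

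*Key words and phrases.* Bernoulli two-armed bandit, finite horizon, Berry's conjecture, optimal stopping.

## 1. Introduction

Let ρ and λ have independent prior distributions

$$dR(\rho)\propto\rho^{r}(1-\rho)^{r'}d\mu_R(\rho),\qquad dL(\lambda)\propto\lambda^{l}(1-\lambda)^{l'}d\mu_L(\lambda).\tag{1}$$

Let $\Delta_n(R,L)$ be the largest expected number of successes in $n$ observations when the first is on the right arm, minus the same quantity for the left arm. Berry [1, page 892] proposed the following.

CONJECTURE B. *Let $\mu_R=\mu_L$. The inequalities $r+r'\le l+l'$ and $E\rho\ge E\lambda$ imply $\Delta_n(R,L)\ge0$ for every $n$.*

Joshi [7] deduced the conjecture from a wider assertion, his Theorem 3.1, but that assertion is false. In his notation, take Lebesgue measure for μ, zero initial exponents, $(m_1,n_1)=(1,1)$ and $(m_2,n_2)=(0,0)$. The assertion gives $\Delta_2(R,L)\ge0$ when $R$ is beta(2, 2) and $L$ is uniform, whereas (3) below gives $\Delta_2=1/20-1/12$. Yu [11] treats the conjecture as open.

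The analogous statement for geometric discounting follows from monotonicity of the Gittins index, proved by Gittins and Wang [6] for beta priors and by Yu [11] for general priors. That route is closed for a finite horizon, where index rules are not optimal. For two normal arms, Lattimore [9, Appendix A] has compared the optimal choice with the finite-horizon index and an upper confidence bound.

Our main result, Theorem 4.1, concerns base measures with densities in $[1/A,A]$ and exponents at least $1/A-1$. It proves the conclusion of the conjecture when $l+l'+2$ exceeds $r+r'+2$ by a factor depending only on $A$. One factor serves for all horizons, all amounts of prior information, and all prior means, however close to 0 or 1. At the price of this factor, the theorem goes further than the conjecture in three respects:

- The assumption $\mu_R=\mu_L$ is dropped. In this generality a factor greater than 1 is necessary (Section 5).
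- For $n\ge2$ the advantage is strictly positive.
- For $n\ge2$ the right arm may have the smaller mean, by the amount in (13).

Theorem 4.2 treats a two-point right prior whose atoms, both in $(0,1)$, enclose the left prior. There no factor is needed.

The main tool is Theorem 2.1, a sufficient condition for the right arm in which each prior is examined separately. Section 3 supplies the estimates needed to apply it.

## 2. A sufficient condition for the right arm

All priors in this paper are carried by $(0,1)$. In this section they are otherwise arbitrary. Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be the successive outcomes of the right and left arms, and put

$$x_j=E(\rho\mid X_1,\dots,X_j),\qquad y_k=E(\lambda\mid Y_1,\dots,Y_k).$$

Stopping times are understood to be at least 1. Write $u^+=\max(u,0)$, and let $R^1,R^0$ be the posteriors of $R$ after a success and a failure. We have $\Delta_1=E\rho-E\lambda$, and Berry's recursion [1, (3.7)] reads

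$$\Delta_n(R,L)=E\max\{\Delta_{n-1}(R^{X_1},L),0\}+E\min\{\Delta_{n-1}(R,L^{Y_1}),0\}.\tag{2}$$

In particular,

$$\Delta_2(R,L)=\operatorname{Var}\rho-\operatorname{Var}\lambda\qquad\text{if }E\rho=E\lambda.\tag{3}$$

The first lemma is essentially Berry's; see also [11].

LEMMA 2.1. *In the likelihood ratio order, $\Delta_n(R,L)$ is nondecreasing in $R$ and nonincreasing in $L$.*

PROOF. This order implies the order of the means, is preserved by a common observation, and places $R^1$ above $R^0$. Apply induction to (2). Raising $R$ raises every value of $\Delta_{n-1}$ that occurs there, and in the first expectation it moves weight to the larger of the two values. The statement for $L$ follows from $\Delta_n(R,L)=-\Delta_n(L,R)$. ∎

LEMMA 2.2. *Take a nonrandomized strategy that is best among those beginning on the left arm, and let $N$ be its number of right observations. For every stopping time $T\le n$ of the sequence $X$,*

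$$\Delta_n(R,L)\ge E[(\rho-\lambda)(T-N)^+].\tag{4}$$

PROOF. The given strategy has expected yield $nE\lambda+E[(\rho-\lambda)N]$. Form a new one as follows. Take $T$ right observations and store them. Then run the given strategy, answering its first $T$ requests for the right arm from the store, until $n$ actual observations have been made. The new strategy begins on the right and makes $\max(N,T)$ right observations. Subtracting the yields gives (4). ∎

We describe each arm by a stopping problem. For the left arm, say that a pair $(\gamma,\kappa)$, with $\kappa\ge0$, *bounds* $L$ if

$$E[(y_k-\gamma)1_{\{\tau>k\}}]\le\kappa E\tau\tag{5}$$

for every $k\ge0$ and every stopping time $\tau\le k+1$ of $Y$. For the right arm, put $a_j=(n-j)/(2n)$ and

$$H_n(\gamma)=\max_{T\le n}E\sum_{j=0}^{T-1}\{a_j(x_j-\gamma)^+-(\gamma-x_j)^+\},\tag{6}$$

the maximum being over stopping times of $X$. The function $H_n$ is nonincreasing.

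THEOREM 2.1. *If $(\gamma,\kappa)$ bounds $L$ and $H_n(\gamma+3n\kappa)\ge0$, then*

$$\Delta_n(R,L)\ge H_n(\gamma+3n\kappa)/n .$$

*Note 2.1.* The proof views a strategy as a lattice path, as in Mandelbaum [10]. Moving an optimally stopped run to the front is the idea of the interchange argument of Gittins and Jones [5]. The new difficulty is that, with a finite horizon, the run displaces the last left observations altogether.

PROOF. We first choose the run. For $0\le j<n$ put

$$\gamma_j=\gamma+2\kappa(n-j),\qquad G_j=\{x_j>\gamma_j\},$$

$$h_j=\{(\gamma-x_j)^++\kappa(n-j)\}1_{G_j^c},\qquad g_j=a_j(x_j-\gamma_j)^+-h_j.$$

Let $U_n=0$ and $U_j=g_j+E(U_{j+1}^+\mid X_1,\dots,X_j)$. Let $T$ be the first $j\ge1$ with $U_j\le0$, and put $I_j=1_{\{T>j\}}$. Then $T$ maximizes $E\sum_{j<T}g_j$, and

$$I_jU_j=E\Big(\sum_{i=j}^{n-1}I_ig_i\Bigm| X_1,\dots,X_j\Big).\tag{7}$$

Off $G_j$ we have $h_j\le\gamma+3n\kappa-x_j$. Hence $g_j$ is at least the summand of (6) at the level $\gamma+3n\kappa$, and $U_0\ge H_n(\gamma+3n\kappa)$. Also $U_j>0$ on $G_j$, so the run never stops at a time $j<n$ at which $G_j$ occurs.

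Now take the strategy of Lemma 2.2. For $j+k\le n-1$, let $Z_{j,k}$ indicate that it reaches $k+1$ left observations before it reaches $j+1$ right observations. This is a function of $X_1,\dots,X_j,Y_1,\dots,Y_k$. It is nondecreasing in $j$ and nonincreasing in $k$, and $Z_{j,0}=1$. Put

$$Z_j=Z_{j,n-1-j}=1_{\{N\le j\}},\qquad \tau_j=\sum_{k=0}^{n-1-j}Z_{j,k},\qquad \zeta_j=\frac{\tau_j}{n-j}.$$

Since $\tau_{j+1}\ge\min(\tau_j,n-j-1)$, we have $1/n\le\zeta_0\le\zeta_1\le\cdots$. Also $Z_j\le\zeta_j$.

For fixed $X$, $\tau_j$ is a stopping time of $Y$, and $Z_j$ indicates $\{\tau_j>n-1-j\}$. By (4), (5) and the independence of the arms,

$$\Delta_n\ge\sum_jE[I_jZ_j(x_j-y_{n-1-j})]\ge\sum_jE[I_j\{(x_j-\gamma)Z_j-\kappa\tau_j\}].$$

On $G_j$ the expression in braces is at least $(x_j-\gamma_j)Z_j-\kappa(\tau_j-Z_j)$. Off $G_j$ it is at least $-\zeta_jh_j$. Writing

$$e_{j,k}=E[I_j(x_j-\gamma_j)^+Z_{j,k}],\qquad d_{j,k}=\kappa E[I_j1_{G_j}Z_{j,k}],$$

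we obtain

$$\Delta_n\ge\sum_{k=0}^{n-1}\Big(e_{n-1-k,k}-\sum_{j=0}^{n-2-k}d_{j,k}\Big)-\sum_jE[\zeta_jI_jh_j].\tag{8}$$

Let $j+k\le n-2$. The run does not stop on $G_{j+1}$, and $Z_{j+1,k}\ge Z_{j,k}$. Jensen's inequality therefore gives

$$e_{j+1,k}\ge E[I_j(x_{j+1}-\gamma_{j+1})^+Z_{j,k}]\ge E[I_j(x_j-\gamma_j+2\kappa)^+Z_{j,k}]\ge e_{j,k}+2d_{j,k}.$$

So $e_{n-1-k,k}$ is at least $2\sum_{j\le n-2-k}d_{j,k}$, and at least each $e_{j,k}$. The $k$th parenthesis in (8) is thus at least $(2n)^{-1}\sum_{j\le n-1-k}e_{j,k}$. These lower bounds add up to $\sum_jE[\zeta_jI_ja_j(x_j-\gamma_j)^+]$.

Summing by parts and using (7), we conclude that

$$\Delta_n\ge\sum_jE[\zeta_jI_jg_j]=U_0E\zeta_0+\sum_{j=1}^{n-1}E[(\zeta_j-\zeta_{j-1})I_jU_j]\ge U_0/n,$$

because $I_jU_j\ge0$ for $j\ge1$. ∎

## 3. Posterior expectations of ρ, λ

The next two lemmas hold for arbitrary priors. In each, part (a) will serve for short horizons and part (b) for long ones.

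LEMMA 3.1. *Let $m=E\rho$. Then $H_n(\gamma)>0$ in each of the following cases.*

(a) *$n\ge2$ and $\gamma<m+\frac1{16}E(x_j-m)^+$, where $j=\lceil n/8\rceil$.*

(b) *$0<\gamma<1$ and $nE[\{(\rho-\gamma)^+\}^2]\ge4\gamma(1-\gamma)$.*

PROOF. (a) Put $e=E(x_j-m)^+$. Stop at the first $i\ge j$ with $x_i\le m$, or at $n$, and evaluate the sum in (6) at the level $m$.

The term $i=0$ vanishes. For $1\le i<j$ the term has expectation $(a_i-1)E(x_i-m)^+\ge(a_i-1)e$. For $j\le i<n$ its expectation is $a_iE[(x_i-m)1_{\{T>i\}}]\ge a_ie$, since $x_i-m$ is a martingale stopped only at nonpositive values. Hence

$$H_n(m)\ge e\{(n-1)/4-(j-1)\}\ge e(n-1)/8\ge ne/16 .$$

Raising the level by $u$ lowers $H_n$ by at most $nu$, and (a) follows.

(b) Put $W_j=X_1+\dots+X_j-\gamma j$. Stop at the first $j\ge1$ with $W_j\le0$, or at $n$. The summand of (6) is concave in $x_j$, so replacing $x_j$ by ρ gives a lower bound. Now condition on ρ.

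If $\rho\le\gamma$, Wald's identity shows that the contribution is $(\rho-\gamma)ET=EW_T\ge-\gamma$.

If $\rho>\gamma$, let $q_j=P(W_1>0,\dots,W_j>0)$. Reversing the order of the steps shows that $q_j$ is also the probability of a strict new maximum at time $j$ (the duality lemma of [4, XII.2]). Each new maximum exceeds the previous one by at most $1-\gamma$. Thus $k(\rho-\gamma)\le(1-\gamma)(q_1+\dots+q_k)$ for all $k$. As $q_j$ is nonincreasing, $q_j\ge(\rho-\gamma)/(1-\gamma)$ for every $j$. The contribution is therefore at least $\frac{n+1}4(\rho-\gamma)^2/(1-\gamma)$.

Averaging over ρ proves (b). ∎

An observation $X$ changes a mean $m$ to

$$m+\varepsilon(X-m),\qquad\text{where }\varepsilon=\frac{\text{variance}}{m(1-m)}.$$

We call ε the *step* of the distribution. We also write

$$\psi(t)=\min(t,\sqrt t),\qquad K(p,\theta)=p\log\frac p\theta+(1-p)\log\frac{1-p}{1-\theta}.$$

LEMMA 3.2. (a) *Put $m_L=E\lambda$ and $v_L=m_L(1-m_L)$. Suppose that $L$ and all its posteriors have steps at most $b$, where $0<b\le\frac12$ and $nb^2\le v_L$. Then $L$ is bounded by a pair with*

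$$\gamma+3n\kappa\le m_L+12\,b\,\psi(nv_L).$$

(b) *Let $B\subset(0,1)$ satisfy $L(B)\ge\frac12$, and put*

$$w=E(\lambda-\gamma)^+,\qquad w'=\sup_{\theta\in B}E[(\lambda-\gamma)^+K(\theta,\lambda)].$$

*If $w'$ is finite, then $(\gamma+4w,\,4w')$ bounds $L$.*

PROOF. (a) For $u>0$, let Φ be the continuously differentiable function that vanishes for $y\le m_L$, has second derivative $1/(2u)$ on $(m_L,m_L+2u)$, and is linear afterwards. For $u=0$ let $\Phi(y)=(y-m_L)^+$. In both cases $\Phi(y)\ge(y-m_L-u)^+$.

Suppose the conditional expected increments of $\Phi(y_i)$ are at most κ. Then $E\Phi(y_{\min(\tau,k)})\le\kappa E\tau$, so $(m_L+u,\kappa)$ bounds $L$.

The expected increment from a mean $y$ with step ε vanishes unless the interval $[(1-\varepsilon)y,\,(1-\varepsilon)y+\varepsilon]$ meets $[m_L,m_L+2u]$. If they meet, then $y\le2(m_L+2u)$ and $1-y\le2(1-m_L)$, so $y(1-y)\le4(v_L+2u)$. The expected increment is at most $\varepsilon y(1-y)$ when $u=0$, and at most $\varepsilon^2y(1-y)/(4u)$ when $u>0$. We may therefore take

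$$\kappa=4bv_L\quad(u=0),\qquad \kappa=b^2(v_L+2u)/u\quad(u>0).$$

If $nv_L\le1$, choose $u=0$. Otherwise choose $u=b\sqrt{nv_L}$, which gives $u+3n\kappa=4u+6nb^2\le10u$.

(b) We use a change of measure of the kind employed by Lai and Robbins [8]. Fix two values θ, λ of the left success probability. Let Λ be the likelihood ratio of λ to θ for the first $\min(\tau,k)$ observations. Then $E_\theta\Lambda=1$, and Wald's identity gives

$$E_\theta(\Lambda-1-\log\Lambda)\le K(\theta,\lambda)E_\theta\tau .$$

Since $t-1-\log t\ge(t/2-1)^+$ for $t>0$, it follows that

$$P_\lambda(\tau>k)\le2P_\theta(\tau>k)+2K(\theta,\lambda)E_\theta\tau.$$

Multiply by $(\lambda-\gamma)^+$ and integrate λ with respect to $L$. Then average θ with respect to $L$ conditioned on $B$. This gives

$$E[(y_k-\gamma)1_{\{\tau>k\}}]\le E[(\lambda-\gamma)^+1_{\{\tau>k\}}]\le4wP(\tau>k)+4w'E\tau,$$

which is (5) for the stated pair. ∎

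We now specialize the priors. For $A\ge1$, let $\mathscr P_A$ be the class of distributions with density proportional to $\theta^r(1-\theta)^{r'}f(\theta)$, where

$$1/A\le f\le A,\qquad r,\,r'\ge1/A-1 .$$

For a given representation, call $\nu=r+r'+2$ the *weight* and $p=(r+1)/\nu$ the *centre*. An observation keeps the distribution in $\mathscr P_A$ and adds 1 to its weight.

From now on $c$ and $C$ denote positive constants that depend only on $A$ and may change from line to line. The sign $\asymp$ means that a ratio lies between two such constants.

LEMMA 3.3. *Let ρ have a distribution in $\mathscr P_A$ with weight ν, centre $p$ and mean $m$, and put $v=m(1-m)$. Then*

$$m\asymp p,\qquad 1-m\asymp1-p,\qquad \nu v\ge c,\qquad E[\rho(1-\rho)]\asymp v,\tag{9}$$

$$\operatorname{Var}\rho\asymp v/\nu,\qquad |m-p|\le C\sqrt{v/\nu}.\tag{10}$$

*In particular the step is $\asymp1/\nu$. The density of $\log\{\rho/(1-\rho)\}$, at the point corresponding to $\rho=\theta$, is*

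$$\asymp\sqrt{\nu v}\;e^{-\nu K(p,\theta)}.\tag{11}$$

*Finally, for all $j\ge1$,*

$$E(x_j-m)^+\ge c\,\psi(v\min(j,\nu))/\nu.\tag{12}$$

PROOF. The density of ρ lies between $A^{-2}$ and $A^2$ times the beta$(r+1,r'+1)$ density. The beta distribution has mean $p$ and variance $p(1-p)/(\nu+1)$. Moreover $\nu\ge2/A$ and $\nu p(1-p)\ge1/(2A)$. Comparing expectations of nonnegative functions gives (9) and (10); for the variance, use $\operatorname{Var}\rho=\min_tE(\rho-t)^2$. Stirling's formula holds up to constant factors for arguments at least $1/A$, and gives (11).

The left side of (12) is nondecreasing in $j$, so we may assume $j\le\nu+1$. The first $j$ steps are then $\asymp1/\nu$. Put $v_i=x_i(1-x_i)$. Concavity gives $E[\rho(1-\rho)]\le Ev_i\le v$. Also $v_i\le v+|x_i-m|$, so $Ev_i^2\le Cv^2$ by (9) and (10).

For $i<j$, the increment $\xi_i=x_{i+1}-x_i$ has conditional variance $s_i\asymp v_i/\nu^2$, and $E\xi_i^4\le Cv/\nu^4$. Put $S=x_j-m$. The martingale form of Rosenthal's inequality [2] bounds $ES^4$ by an absolute multiple of $E(\sum s_i)^2+\sum E\xi_i^4$. Thus

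$$ES^2\ge cjv/\nu^2,\qquad ES^4\le C(j^2v^2+jv)/\nu^4.$$

By Hölder's inequality,

$$2ES^+=E|S|\ge\frac{(ES^2)^{3/2}}{(ES^4)^{1/2}}\ge\frac{c\,jv}{\nu\sqrt{1+jv}},$$

which proves (12). ∎

## 4. Berry's conjecture

THEOREM 4.1. *For each $A\ge1$ there are constants $M<\infty$ and $\eta>0$ with the following property. Let $R,L\in\mathscr P_A$ have weights ν and $\nu_L\ge M\nu$; their base densities may differ. Put $m=E\rho$ and $v=m(1-m)$. If $n\ge2$ and*

$$E\lambda\le m+\eta\,\frac{\psi(v\min(n,\nu))}{\nu},\tag{13}$$

*then $\Delta_n(R,L)>0$.*

COROLLARY 4.1. *In* (1)*, let $\mu_R,\mu_L$ have densities with values in $[1/A,A]$, and let the four exponents be at least $1/A-1$. If*

$$l+l'+2\ge M(r+r'+2)\qquad\text{and}\qquad E\rho\ge E\lambda,$$

*then $\Delta_n(R,L)\ge0$ for all $n$, with strict inequality for $n\ge2$. For beta priors with parameters at least 1, $M$ is an absolute constant.*

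PROOF. The corollary follows from the theorem and the formula for $\Delta_1$. To prove the theorem we take η small and $M$ large. The constants $c,C$ below do not depend on these choices. Put

$$D=\psi(v\min(n,\nu))/\nu,\qquad\sigma=(\nu v)^{-1/2}.$$

Then $\sigma\le C$ and $D\le\sigma v=\sqrt{v/\nu}$, so we may assume $\eta D\le v/2$.

*Reduction to equality in* (13). Increase $l$ and decrease $l'$, keeping their sum fixed. This raises $L$ in the likelihood ratio order and moves its mean continuously. When $l'=1/A-1$, (9) gives

$$1-E\lambda\le C/(M\nu)\le v/2\le1-m-\eta D.$$

By Lemma 2.1 it is therefore enough to treat the case $m_L=m+\eta D$. In that case $v/2\le v_L\le3v/2$.

*A change of scale.* Define $\theta(t)$ and $J(t)$ by

$$\log\frac{\theta(t)}{1-\theta(t)}=\log\frac m{1-m}+\sigma t,\qquad J(t)=\nu K(m,\theta(t)).$$

Differentiation gives $J(0)=J'(0)=0$, $J''(0)=1$, and

$$J''=\theta(1-\theta)/v,\qquad\theta'=\sigma vJ'',\qquad|(\log J'')'|\le\sigma.\tag{14}$$

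Hence $J(1)\asymp1$, and for $t\ge1$,

$$J(t)\ge ct,\qquad|\log J''(t)|\le CJ(t),\qquad J(t+3)\le CJ(t).\tag{15}$$

The first inequality comes from convexity, and the second then follows from (14). For the third, write

$$J(t+3)=J(3)+tJ'(3)+\int_0^t(t-u)J''(u+3)\,du,$$

and note that the integral is at most $e^{3\sigma}J(t)$.

We shall also need to change the first argument of $K$. For $q=m+z\sigma v\in(0,1)$, direct calculation gives $\nu K(q,\theta(t))=\nu K(q,m)+J(t)-zt$. Since $0\le K(q,m)\le(q-m)^2/v$,

$$J(t)-zt\le\nu K(q,\theta(t))\le J(t)-zt+z^2.\tag{16}$$

*The right arm at long horizons.* By (10), the centre of $R$ corresponds to $|z|\le C$. So (11), (15) and (16) show that under $R$ the variable $t$ has density at least $e^{-CJ(t)}$ for $t\ge1$.

Let $s\ge1$ and $\gamma^*=\theta(s+1)$. Integrate over $s+2\le t\le s+3$ only. By (14) and (15),

$$E[\{(\rho-\gamma^*)^+\}^2]\ge\sigma^2v^2e^{-CJ(s)},\qquad\gamma^*(1-\gamma^*)\le ve^{CJ(s)}.$$

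As $\sigma^2v=1/\nu$, Lemma 3.1(b) provides a constant $C_1$, depending only on $A$, such that

$$H_n(\theta(s+1))>0\qquad\text{whenever }s\ge1\text{ and }n\ge\nu e^{C_1J(s)}.\tag{17}$$

Fix a constant $C_2$, depending only on $A$, with $C_2\ge e^{C_1J(1)}$. There are now two cases.

*Case 1: $n\ge C_2\nu$.* Choose $s\ge1$ with $n=\nu e^{C_1J(s)}$, and put $\gamma=\theta(s)$, $\gamma^*=\theta(s+1)$ and $Q=\nu_L/\nu\ge M$.

By (10), the centre of $L$ corresponds to $|z|\le\eta+CM^{-1/2}$. We may thus assume that $|z|t\le J(t)/2$ for all $t\ge1$. By (11) and (16), the density of $t$ under $L$ is then at most

$$C\sqrt Q\,e^{-QJ(t)/2}\qquad(t\ge1).$$

Apply Lemma 3.2(b) with $B=\{q\in(0,1):|q-m|\le\sigma v\}$. For $\eta\le\frac12$, Chebyshev's inequality gives $L(B)\ge1-C/M\ge\frac12$. For $t\ge s$ and $q\in B$, (14)–(16) give

$$\theta(t)-\gamma\le\sigma ve^{CJ(t)},\qquad nK(q,\theta(t))\le e^{CJ(t)},\qquad\gamma^*-\gamma\ge\sigma ve^{-CJ(t)}.$$

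Consequently, if $M$ is large,

$$\frac{4w+12nw'}{\gamma^*-\gamma}\le\sqrt Q\int_s^\infty e^{(C-Q/2)J(t)}dt\le\sqrt Q\int_1^\infty e^{-cQt}dt\le1 .$$

The pair $(\gamma+4w,4w')$ bounds $L$, and by (17),

$$H_n(\gamma+4w+12nw')\ge H_n(\gamma^*)>0.$$

Theorem 2.1 gives $\Delta_n>0$.

*Case 2: $2\le n<C_2\nu$.* By Lemma 3.3, $L$ and all its posteriors have steps at most $b=C/(M\nu)$. Since $\nu v\ge c$, we have $b\le\frac12$ and $nb^2\le v_L$ for large $M$. Also $\psi(nv_L)\le C\nu D$. Lemma 3.2(a) therefore supplies a bounding pair with

$$\gamma+3n\kappa\le m+(\eta+C/M)D .$$

On the other hand, (12) gives $E(x_j-m)^+\ge cD$ for $j=\lceil n/8\rceil$. When $\eta+C/M<c/16$, Lemma 3.1(a) shows that $H_n(\gamma+3n\kappa)>0$. Theorem 2.1 again gives $\Delta_n>0$. ∎

Lemma 2.2 also yields a result without any constant factor. If the left prior is carried by the same two points as the right, it is in essence Feldman's theorem [3]. Here the left prior is arbitrary between those points.

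THEOREM 4.2. *Let $0<\theta_0<\theta_1<1$. Suppose $R$ is carried by $\{\theta_0,\theta_1\}$ and $L$ by $[\theta_0,\theta_1]$. If $E\rho\ge E\lambda$, then $\Delta_n(R,L)\ge0$ for all $n$.*

PROOF. By Lemma 2.1 we may lower $R$ until both means equal $m$. We may assume $\theta_0<m<\theta_1$, since otherwise both arms are known and equal. Put $\pi=R\{\theta_1\}$.

Let $T$ be the first $j$ with $x_j<m$, or $n$ if that comes sooner. Let $N$ be the number of right observations of the strategy that begins on the left and afterwards chooses the right arm exactly when its advantage is nonnegative. Put

$$F(\rho,\lambda)=E[(T-N)^+\mid\rho,\lambda].$$

First, $F$ is nondecreasing in λ. To see this, change some left failures into successes and compare the two lattice paths. Whenever they are at the same point, Lemma 2.1 shows that the new path chooses the right arm only if the old one does. So $N$ cannot increase.

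By (4) and this monotonicity,

$$\begin{aligned}\Delta_n&\ge\int\{\pi(\theta_1-\lambda)F(\theta_1,\lambda)-(1-\pi)(\lambda-\theta_0)F(\theta_0,\lambda)\}\,dL(\lambda)\\&\ge\pi(1-\pi)(\theta_1-\theta_0)\{F(\theta_1,\theta_0)-F(\theta_0,\theta_1)\}.\end{aligned}\tag{18}$$

The last expression is $E[(\rho-\lambda)(T-N)^+]$ computed with both priors equal to $R$. It remains to show that it is nonnegative.

Consider the problem with both priors equal to $R$, in which the right arm is withdrawn as soon as its mean falls below $m$. Two-point posteriors are determined by their means and are ordered as their means are. Let $\delta_h(x,y)$ be the advantage of the right arm with $h$ observations remaining and means $x\ge m$ and $y$.

Two successive observations, one on each arm, give the same result in either order. Hence $\delta_h$ satisfies (2), except that an outcome which withdraws the right arm contributes 0 to the first expectation. As in Lemma 2.1, $\delta_h$ is nondecreasing in $x$ and nonincreasing in $y$.

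We claim that $\delta_h(x,y)=-\delta_h(y,x)$ for $x,y\ge m$. This is clear for $h=1$. If it holds for $h-1$, then $\delta_{h-1}(m,m)=0$, so $\delta_{h-1}(x,y)\ge0$ for $y<m\le x$. An outcome that takes the left mean below $m$ thus contributes 0 to the second expectation. The recursion then treats the two arms alike, and the claim follows for $h$.

In particular $\delta_h(x,m)\ge0$ for all $h$ and $x\ge m$. So in the restricted problem it is optimal to take $T$ right observations and then turn to the left arm. Another admissible strategy follows the one defining $N$ until the right arm is withdrawn, and uses the left arm thereafter. It makes $\min(N,T)$ right observations. Comparing the two yields gives $E[(\rho-\lambda)(T-N)^+]\ge0$, as required in (18). ∎

## 5. Concluding remarks

For $A>1$, the factor $M$ in Theorem 4.1 cannot be replaced by 1, or by an additive allowance. To see this, give $R$ equal exponents and weight ν, with $f_R=A$ on $|\rho-\frac12|\le\nu^{-1/2}$ and $f_R=1/A$ elsewhere. As $\nu\to\infty$, $\sqrt\nu(\rho-\frac12)$ converges, with its second moment, to a normal law of variance $\frac14$ reweighted in favour of $[-1,1]$. Hence $4\nu\operatorname{Var}\rho$ tends to a limit $q<1$.

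The symmetric beta prior of weight $\nu_L$ has the same mean and has variance $1/\{4(\nu_L+1)\}$. Take it for $L$, with $\nu_L/\nu$ fixed in $(1,1/q)$. By (3), $\Delta_2(R,L)<0$ for large ν. So when the base measures may differ, the condition $\nu_L\ge M\nu$ has the right form, and only the value of $M$ can be improved.

We have not computed $M$, and the proof would give a large value. Whether the factor can be reduced to 1 when $\mu_R=\mu_L$, as Conjecture B asserts, is not decided here.
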